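\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{A Short Convergence Proof of the Iterative Reweighted Framework
for Sparse Linear Regression with Generalized Elastic-Net Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized elastic net combines an $\ell_r$-norm loss with a ridge term
and an $\ell_q$ penalty, where $0<q<1$. Ding, Yao, Li and Xiao showed that the
accumulation points of a reweighted $\ell_1$ iteration for this model are
generalized first-order stationary points, whose nonzero entries obey an
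explicit lower bound. Their proof passes through a Lipschitz approximation of
the model and its Clarke subdifferential. We give a direct proof, which
compares each new iterate with the coordinatewise rescalings of the previous
one. The comparison gives a single inequality, and the limit of this inequality
is the stationarity condition. No approximating problem is used, and the
argument covers every $r\in[1,\infty]$ and every choice of subproblem
solutions. The lower bound is strict when the ridge parameter is positive, and
an example shows that equality can occur when it is zero.
\end{abstract}

\noindent\textbf{Keywords:} Sparse linear regression, Generalized elastic net,
Reweighted $\ell_1$ minimization, Affine scaling, Stationary point

\section{Introduction}\label{intro}

Consider the problem of estimating a sparse coefficient vector
$\underline\beta\in\R^p$ from observations
$$
y=X\underline\beta+\varepsilon,
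$$
where $X=[X_1,\ldots,X_p]\in\R^{n\times p}$ is the design matrix and
$\varepsilon\in\R^n$ is noise. The Lasso \cite{lasso} does this by least squares
with an $\ell_1$ penalty, and the elastic net \cite{net} adds a ridge term to
handle correlated predictors. To obtain sparser estimates and to allow for
non-Gaussian noise, Ding, Yao, Li and Xiao \cite{ding} studied the model
\begin{equation}\label{model}
\min_{\beta\in\R^p}\Big\{F(\beta):=\|X\beta-y\|_r+\lambda_2\|\beta\|_2^2
+\lambda_1\|\beta\|_q^q\Big\},
\end{equation}
where $\|\beta\|_q^q=\sum_i|\beta_i|^q$. Throughout, $1\le r\le\infty$, $0<q<1$,
$\lambda_1>0$ and $\lambda_2\ge0$. They solve \eqref{model} through a sequence
of weighted $\ell_1$ problems, with weights truncated at a level set by a
parameter $\epsilon$. Their main result \cite[Theorem 4]{ding} states that, for
any fixed $\epsilon$ below an explicit threshold, each accumulation point is a
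generalized first-order stationary point of \eqref{model} and its nonzero
entries satisfy an explicit lower bound.

The difficulty is that $|t|^q$ has infinite slope at zero, and earlier work
deals with this in two ways. The first is approximation. Building on the lower
bound theory of Chen, Xu and Ye \cite{cxy}, Lu \cite{lu} replaced $|t|^q$ by a
Lipschitz function defined through a minimization over weights. The proof in
\cite{ding} adapts his argument to a nonsmooth loss. It views the iteration as
alternating minimization of a joint function of coefficients and weights, and
takes limits in both variables. It then uses the Clarke subdifferential to
obtain a stationary point of the approximating problem, and returns to
\eqref{model} by a separate transfer theorem \cite[Theorem 3]{ding}. The second
way is support identification, used for related algorithms by Wang, Zeng and
Wang \cite{wzw}, Liu, Zhao and Wu \cite{lzw}, and Xue, Feng and Wu \cite{xfw}.
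Here one shows that the steps tend to zero, that the support becomes constant,
and that the surviving entries stay away from zero. This route uses strongly
convex subproblems, and in \cite{lzw,xfw} it also yields convergence of the
whole sequence.

In this paper we prove the theorem of \cite{ding} without approximation or
support identification. We test the $k$-th subproblem at the points
$(s_1\beta^k_1,\ldots,s_p\beta^k_p)$, with the factors $s_i$ held fixed as
$k\to\infty$. The singular weight $|\beta_i^k|^{q-1}$ is then multiplied by
$|\beta_i^k|$, so the resulting inequality, \eqref{chain} below, is continuous
in $\beta^k$. When all $s_i=1$, it says that $F$ does not increase. In the
limit, it says that the accumulation point is stationary. The only results
quoted in the proof are the sum and chain rules for finite convex functions.

Each ingredient has a history. Majorizing a concave penalty by its tangent is
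the local linear approximation of Zou and Li \cite{lla}, and taking limits in a
surrogate inequality is standard \cite{lu,rhl}. That a large weight forces a
zero entry appears in \cite[Theorem 2.4]{wzw}, and the same comparison is made
at stationary points in \cite{ding,lu}. Descent of the unsmoothed objective is
proved in \cite[Lemma 4.2]{lzw} for a method that imposes nested supports as a
constraint. Rescaling by a current estimate underlies the garrote \cite{garrote}
and affine scaling methods \cite{rao,bcy}. Our contribution is to use this
rescaling in the analysis of the truncated iteration, where it makes the
approximating problem, its subdifferential and the transfer theorem unnecessary.

Section \ref{prop} expresses stationarity as an inequality and derives the lower
bound. Section \ref{conv} proves the main theorem and discusses its hypotheses.
Section \ref{concl} concludes.

\section{Some properties of stationary points}\label{prop}

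\subsection{Preliminaries}

Write $L(\beta):=\|X\beta-y\|_r$ and $f(\beta):=L(\beta)+\lambda_2\|\beta\|_2^2$.
Let $e_i$ be the $i$-th unit vector, $\one:=(1,\ldots,1)^\top$, and
$|\beta|^q:=(|\beta_1|^q,\ldots,|\beta_p|^q)^\top$. The symbol $\partial$ denotes
the subdifferential of convex analysis. For convex functions $g,h:\R^p\to\R$ and
any matrix $A\in\R^{p\times p}$, singular or not, we have
\cite[Theorems 23.8 and 23.9]{rock}
\begin{equation}\label{rule}
\partial(g\circ A+h)(s)=A^\top\partial g(As)+\partial h(s).
\end{equation}
Also, the concave function $t^q$ lies below its tangents:
\begin{equation}\label{tangent}
b^q\le q\,a^{q-1}b+(1-q)\,a^q,\qquad a>0,\ b\ge0.
\end{equation}

\subsection{Generalized stationary points and their lower bound}

We use the notion of stationarity from \cite[Definition 1]{ding}.

\begin{definition}
A vector $\beta^*\in\R^p$ is a \emph{generalized first-order stationary point}
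of \eqref{model} if
\begin{equation}\label{stat}
0\in\Diag(\beta^*)\big(\partial L(\beta^*)+2\lambda_2\beta^*\big)
+q\lambda_1|\beta^*|^q.
\end{equation}
\end{definition}

For $\beta,s\in\R^p$, put
$$
G(\beta,s):=f\big(\Diag(\beta)s\big)
+\lambda_1\sum_{i=1}^p|\beta_i|^q\big(q|s_i|+1-q\big).
$$
This function is continuous, it is convex in $s$, and $G(\beta,\one)=F(\beta)$.
By \eqref{rule}, the right-hand side of \eqref{stat} is the subdifferential of
$G(\beta^*,\cdot)$ at $\one$. Hence \eqref{stat} holds if and only if $\one$
minimizes $G(\beta^*,\cdot)$, that is, if and only if
\begin{equation}\label{ineq}
F(\beta^*)\le G(\beta^*,s),\qquad\forall\, s\in\R^p.
\end{equation}

As a first use of \eqref{ineq}, we recover \cite[Theorem 1]{ding}. The main
theorem does not depend on this statement.

\begin{theorem}\label{local}
Every local minimizer $\beta^*$ of \eqref{model} satisfies \eqref{stat}.
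\end{theorem}

\begin{proof}
For $s$ near $\one$, local minimality and \eqref{tangent} with $a=1$, $b=|s_i|$
give $F(\beta^*)\le F(\Diag(\beta^*)s)\le G(\beta^*,s)$. Thus $\one$ is a local,
and so a global, minimizer of the convex function $G(\beta^*,\cdot)$.
\end{proof}

Next we bound the nonzero entries. The computation is that of
\cite[Theorem 2]{ding}, stated there for $r=1,2,\infty$. The triangle inequality
gives it for all $r$.

\begin{theorem}\label{lowerthm}
Suppose that $\beta^*$ satisfies \eqref{stat} and that $\beta_i^*\ne0$. Then
$X_i\ne0$ and
\begin{equation}\label{lower}
|\beta_i^*|\ge\Big(\frac{q\lambda_1}{\|X_i\|_r}\Big)^{\frac1{1-q}},
\end{equation}
with strict inequality if $\lambda_2>0$.
\end{theorem}

\begin{proof}
Let $\xi\in\partial L(\beta^*)$ realize \eqref{stat}. Then
$\pm\xi_i\le L(\beta^*\pm e_i)-L(\beta^*)\le\|X_i\|_r$. Dividing the $i$-th row of
\eqref{stat} by $|\beta_i^*|$, we get
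$$
2\lambda_2|\beta_i^*|+q\lambda_1|\beta_i^*|^{q-1}=|\xi_i|\le\|X_i\|_r,
$$
and all the assertions follow.
\end{proof}

\section{The iterative reweighted framework}\label{conv}

\subsection{Stationarity of accumulation points}

Let $\epsilon>0$ and $u_\epsilon:=\big(\epsilon/(p\lambda_1)\big)^{(q-1)/q}$.
Starting from any $\beta^0\in\R^p$, the framework of \cite{ding} sets
$w_i^k:=\min\{u_\epsilon,|\beta_i^k|^{q-1}\}$, with $0^{q-1}:=+\infty$, and takes
\begin{equation}\label{iter}
\beta^{k+1}\in\arg\min_{\beta\in\R^p}\Big\{F_{\beta^k}(\beta):=
f(\beta)+q\lambda_1\sum_{i=1}^p w_i^k|\beta_i|\Big\}.
\end{equation}
Minimizers exist because the weights are positive. As in the proof in
\cite{ding}, any minimizer may be chosen. The threshold imposed there is
$\epsilon<p\lambda_1\big(\|X_i\|_r/(q\lambda_1)\big)^{q/(q-1)}$. Since
$(q-1)/q<0$, this is the same as
\begin{equation}\label{thr}
\|X_i\|_r<q\lambda_1u_\epsilon,\qquad i=1,\ldots,p.
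\end{equation}

We can now prove \cite[Theorem 4]{ding}.

\begin{theorem}\label{main}
Assume \eqref{thr}, and let $\bar\beta$ be an accumulation point of a sequence
$\{\beta^k\}$ generated by \eqref{iter}. Then $\bar\beta$ is a generalized
first-order stationary point of \eqref{model}. Its nonzero entries satisfy
\eqref{lower}, strictly if $\lambda_2>0$.
\end{theorem}

\begin{proof}
We claim that, for all $k$ and $i$,
\begin{equation}\label{coord}
|\beta_i^{k+1}|^q\le q\,w_i^k|\beta_i^{k+1}|+(1-q)|\beta_i^k|^q.
\end{equation}
This is clear if $\beta_i^{k+1}=0$. Otherwise, replacing this entry by zero
raises $f$ by at most $\|X_i\|_r|\beta_i^{k+1}|$ and lowers the weighted term in
\eqref{iter} by $q\lambda_1w_i^k|\beta_i^{k+1}|$. As $\beta^{k+1}$ is a minimizer,
$q\lambda_1w_i^k\le\|X_i\|_r<q\lambda_1u_\epsilon$. Hence $\beta_i^k\ne0$ and
$w_i^k=|\beta_i^k|^{q-1}$, so \eqref{coord} is an instance of \eqref{tangent}.

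Put $c_k:=(1-q)\lambda_1\|\beta^k\|_q^q$. Using in turn \eqref{coord}, the
minimality of $\beta^{k+1}$, and $w_i^k|\beta_i^k|\le|\beta_i^k|^q$, we obtain for
every $s\in\R^p$
\begin{equation}\label{chain}
F(\beta^{k+1})\le F_{\beta^k}(\beta^{k+1})+c_k
\le F_{\beta^k}\big(\Diag(\beta^k)s\big)+c_k\le G(\beta^k,s).
\end{equation}
The choice $s=\one$ shows that $F(\beta^k)$ is nonincreasing. Since $F$ is
continuous, it follows that $F(\bar\beta)\le F(\beta^{k+1})\le G(\beta^k,s)$ for
all $k$ and $s$. Letting $\beta^k\to\bar\beta$ along a subsequence gives
$F(\bar\beta)\le G(\bar\beta,s)$, which is \eqref{ineq}. So $\bar\beta$ satisfies
\eqref{stat}, and Theorem \ref{lowerthm} gives the lower bound.
\end{proof}

\subsection{Consequences and remarks on the hypotheses}

The proof above is complete without this subsection. We first note that the
transfer theorem \cite[Theorem 3]{ding} is now a special case. The first-order
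condition of the approximating problem in \cite{ding} reads
$0\in\partial F_{\beta^*}(\beta^*)$, where $F_{\beta^*}$ is the function in
\eqref{iter} with weights computed from $\beta^*$.

\begin{corollary}
Assume \eqref{thr}. If $0\in\partial F_{\beta^*}(\beta^*)$, then the conclusions
of Theorem \ref{main} hold at $\beta^*$.
\end{corollary}

\begin{proof}
The constant sequence $\beta^k=\beta^*$ satisfies \eqref{iter}.
\end{proof}

\begin{remark}[Strictness]
In \cite{ding}, the bound \eqref{lower} is written as a strict inequality, and
$\lambda_2=0$ is not excluded. In that case the strict form is false. Take
$n=p=1$, $X=1$, $y=2$, $q=1/2$, $\lambda_1=2$, $\lambda_2=0$ and $\epsilon=1$. Then
$u_\epsilon=2$ and \eqref{thr} holds. If $\beta^k=1$, the subproblem minimizes
$|\beta-2|+|\beta|$, and its solution set is $[0,2]$. Thus the constant sequence
$\beta^k=1$ satisfies \eqref{iter}, and at its limit both sides of \eqref{lower}
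equal $1$.
\end{remark}

\begin{remark}[What else the proof gives]
Since $\lambda_1\|\beta^k\|_q^q\le F(\beta^k)\le F(\beta^0)$, accumulation points
always exist. Neither end of \eqref{chain} involves $\epsilon$, so Theorem
\ref{main} remains true if $\epsilon$ varies arbitrarily from step to step
subject to \eqref{thr}. We also saw that $\beta_i^{k+1}\ne0$ implies
$\beta_i^k\ne0$. In particular, under \eqref{thr} the exact iteration started at
the origin stays there.
\end{remark}

\begin{remark}[The range of $i$ in the threshold]
The index $i$ in the threshold is not quantified in \cite{ding}. We have read it
as ranging over all columns, since $\epsilon$ is chosen before the iteration
starts. Theorem \ref{main} also holds if \eqref{thr} is assumed only for $i$ in
the support $T$ of $\bar\beta$. To see this, let
$\phi(t):=q\int_0^t\min\{u_\epsilon,\tau^{q-1}\}\,d\tau$, which is the function
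of Lu \cite{lu} up to an additive constant. It is concave, so
$$
\phi(|\beta_i^{k+1}|)\le q\,w_i^k|\beta_i^{k+1}|+d_i^k,
\qquad d_i^k:=\phi(|\beta_i^k|)-q\,w_i^k|\beta_i^k|.
$$
For $i\notin T$, use this inequality in place of \eqref{coord}, replace
$|\beta_i|^q$ by $\phi(|\beta_i|)$ in $F$ and $G$, replace $(1-q)|\beta_i^k|^q$ by
$d_i^k$ in $c_k$, and fix $s_i=1$. Then \eqref{chain} and the passage to the limit
hold as before. The altered terms of $F$ and $G$ vanish at $\bar\beta$, and
$G(\bar\beta,s)$ does not depend on $s_i$ for $i\notin T$. We therefore reach
\eqref{ineq} again.
\end{remark}

\section{Conclusions}\label{concl}

Generalized first-order stationarity for \eqref{model} is the optimality
condition of a convex problem in coordinatewise scaling factors. Below the
threshold on $\epsilon$, one reweighted step brings $F$ down at least to the
optimal value of that problem at the current iterate. Continuity then gives
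stationarity of all accumulation points (Theorem \ref{main}), and the triangle
inequality bounds their nonzero entries (Theorem \ref{lowerthm}). The same
description also treats local minimizers (Theorem \ref{local}). Like
\cite[Theorem 4]{ding}, Theorem \ref{main} concerns exactly solved subproblems
and does not assert that the whole sequence converges.

\end{document}
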